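\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,tabularx,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\I}{\mathcal I}
\newcommand{\re}{\operatorname{Re}}

\title{The Average Gap Condition and the Convergence of\\ Exact Discrete Wave Controls for Truncated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{table}[h]
\caption{Main notation}
\begin{tabularx}{\textwidth}{lX}
\toprule
$p$, $n$, $h$, $\phi$ & degree, number of cells, $h=1/n$, reparametrization\\
$\lambda_{m,h}=\nu_{m,h}^2$, $u_{m,h}$ & discrete eigenvalues and eigenfunctions\\
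$\beta_{m,h}$, $\I_n$ & $\beta_{m,h}=u_{m,h}'(1)$; the set of visible indices, for which $\beta_{m,h}\ne0$\\
$J_n$ & number of modes kept in the datum in each direction: $J_n\to\infty$, $J_n=o(\sqrt n)$\\
$\mu_n$, $\gamma$ & distribution of the visible frequencies and average gap; see Definition \ref{def:gap}\\
$v_n$ & exact discrete control of minimal norm\\
$v^\tau$ & continuous control of minimal norm supported in $[\tau,T-\tau]$\\
$a$, $z=x+iy$ & $a=T/2$; the complex frequency\\
\bottomrule
\end{tabularx}
\end{table}

\begin{abstract}
We study the boundary control of the wave equation after Galerkin semi-discretization by splines of any fixed degree and any smoothness on quasi-uniform meshes. The initial datum is truncated to $o(h^{-1/2})$ modes in each direction, and the control has to bring every discrete mode exactly to rest. On the unit interval, for $T>2$, we prove that the discrete controls of minimal norm converge to the HUM control for all data if and only if $\gamma T\ge2\pi$. Here $\gamma$ is the average gap of the discrete frequencies on which the control acts. For reparametrized uniform $B$-splines of maximal smoothness, $\gamma$ is the least slope of the square root of the rearranged GLT symbol. The same condition is sufficient for tensor-product schemes on the $d$-dimensional cube, controlled from $d$ adjacent faces in any time $T>2\sqrt d$. For every degree we give explicit reparametrizations that yield convergence in this whole range of times. For one of them the minimal gap decays faster than any power of $h$, so no uniform gap is needed. For the one-dimensional $B$-spline scheme we also describe, except at one critical time, what happens when the condition fails.
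\end{abstract}

\noindent\textbf{\textit{Keywords---}} Wave equation, HUM control, Isogeometric Galerkin discretization, Reparametrization, GLT theory, Average gap, Subharmonic functions.

\section{Introduction}

Let $\Omega=(0,1)^d$, let $\Gamma_j$ be its face $\{x_j=1\}$, and put $\Gamma=\Gamma_1\cup\dots\cup\Gamma_d$. Given a datum $(\varphi^0,\varphi^1)\in L^2(\Omega)\times H^{-1}(\Omega)$, a \emph{control} is a function $v\in L^2((0,T)\times\Gamma)$ for which the solution of
\begin{equation}\label{eq:wave}
\begin{cases}
\partial_t^2\varphi-\Delta\varphi=0&\text{in }(0,T)\times\Omega,\\
\varphi=v\,\mathbf 1_\Gamma&\text{on }(0,T)\times\partial\Omega,\\
(\varphi,\partial_t\varphi)(0)=(\varphi^0,\varphi^1)
\end{cases}
\end{equation}
is at rest at time $T$. Every datum has a control when $T$ exceeds the geometric control time $2\sqrt d$. The control of least norm is the one produced by the Hilbert Uniqueness Method (HUM) \cite{Li}. The basic numerical question is whether the minimal controls of a discretization of \eqref{eq:wave} converge to it.

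For classical schemes on uniform meshes they may diverge, because high-frequency numerical waves travel slowly \cite{GLL,IZ,Zu}. The usual remedy is to restore a uniform observability inequality, which for $d=1$ is closely tied to a uniform gap between consecutive discrete frequencies. Ayd{\i}n \cite{Ay} recently characterized the nodal one-cell schemes that are uniformly observable on all meshes; standard finite elements are not among them. Ervedoza, Marica and Zuazua \cite{EMZ} obtained uniform observability for finite differences and linear elements by a concave reparametrization of the mesh.

Bianchi and Serra-Capizzano \cite{BS} brought the theory of Generalized Locally Toeplitz (GLT) sequences \cite{GS} to this problem. They showed that convex or concave reparametrizations give a gap \emph{on average} for several schemes, including Isogeometric Analysis (IgA). This property only involves the limiting distribution of the eigenvalues, and it is necessary for a uniform gap. Lamsahel, El Akri and Ratnani \cite{LER1} (see also \cite{LER2}) asked what more the distribution says about control. They derived a uniform gap under the hypothesis that the smallest gap occurs at a bounded index. They also found numerically that for $p\ge3$ the average gap can hold while the uniform gap fails. The average gap has thus been regarded as a necessary condition only.

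We show that it is the exact condition for convergence, once the datum is approximated by its low modes. Only the datum is truncated: the scheme is not modified, and all its modes, outliers included, are driven exactly to rest. This setting is due to Micu \cite{Mi}, who constructed bounded controls for one-dimensional finite differences in large time. Lissy and Roven\c{t}a \cite{LR} extended his result to the optimal range of modes and related that range to the control time. Both works rely on the explicit finite-difference eigenvalues. Here the high frequencies are known only through their limiting distribution, and they may come arbitrarily close to each other.

The main contributions are as follows. In all of them the datum is truncated to $J_n=o(\sqrt n)$ modes in each direction, with $J_n\to\infty$.
\begin{enumerate}
\item[(1)] For $d=1$, $T>2$ and any spline Galerkin scheme of fixed degree on quasi-uniform meshes, the minimal discrete controls converge strongly to the HUM control for all data if and only if $\gamma T\ge2\pi$ (Theorem \ref{th:iff}). Here $\gamma$ is the average gap of the frequencies that are visible from the controlled end.
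\item[(2)] For every $d$ and every $T>2\sqrt d$, the same one-dimensional condition implies convergence for the tensor-product scheme (Theorem \ref{th:suff}).
\item[(3)] For the IgA scheme of \cite{BS,LER1}, all but $o(n)$ modes are visible, so $\gamma$ is given by the GLT symbol (Theorem \ref{th:visible}). For this scheme and $d=1$, the symbol also determines a critical time. Below it the controls blow up exponentially, and above it we identify their limit (Theorem \ref{th:fail}).
\item[(4)] For every degree, explicit reparametrizations give convergence for all $T>2\sqrt d$. For one of them both the uniform gap and uniform observability fail (Theorem \ref{th:ex}).
\end{enumerate}

Our construction of controls belongs to the circle of ideas of the Beurling--Malliavin theorem \cite{BM}. The use of H\"ormander's $\bar\partial$-estimate to produce band-limited functions is a known device; see Cohen \cite{Co}, who follows an idea of Bourgain. Treating the cube face by face with Ingham-type inequalities goes back to Mehrenberger \cite{Me}. The obstacle problem in Section \ref{sec:fail} is a relative of the constrained equilibrium problems in \cite{Ra,BK}.

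Section \ref{sec:prel} describes the schemes and the tools. Section \ref{sec:dist} determines the distribution of the visible frequencies and constructs entire functions that vanish on them. Section \ref{sec:gap} contains the convergence theorems, Section \ref{sec:ex} the examples, and Section \ref{sec:concl} some comments.

\section{Preliminaries}\label{sec:prel}

The Dirichlet eigenpairs of $-\partial_{xx}$ on $(0,1)$ are $\lambda_m=\nu_m^2=(m\pi)^2$ and $u_m=\sqrt2\sin(m\pi\,\cdot)$. We put $\beta_m=u_m'(1)$. Unmarked norms are $L^2$ or $\ell^2$ norms, and $C$ denotes constants independent of $n$.

\subsection{Galerkin Spline Discretization}

Fix $p\ge1$ and $\phi\in C^{1,1}([0,1])$ with $\phi'>0$, $\phi(0)=0$ and $\phi(1)=1$. For each $n$, divide $[0,1]$ into $n$ cells with lengths between $h/C$ and $Ch$, and give each interior knot a multiplicity between $1$ and $p$. Let $\mathbb V_h$ consist of the functions $s\circ\phi^{-1}$, where $s$ is a spline of degree $p$ on these knots with $s(0)=s(1)=0$. Its dimension $N$ satisfies $n-1\le N\le pn$. We call such a sequence of spaces a \emph{scheme}; Lagrange finite elements are an example. The \emph{regular scheme} is the one with simple knots $j/n$, as in \cite{BS,LER1}.

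We use the standard estimates \cite{Sc}
\begin{equation}\label{eq:std}
\inf_{w\in\mathbb V_h}\|g'-w'\|\le Ch\|g''\|\quad(g\in H^2\cap H_0^1),\qquad \|w'\|\le Cn\|w\|\quad(w\in\mathbb V_h).
\end{equation}
Let $\lambda_{m,h}=\nu_{m,h}^2$, $1\le m\le N$, be the Galerkin eigenvalues in nondecreasing order, so that $m\pi\le\nu_{m,h}\le Cn$. Let $u_{m,h}$ be real orthonormal eigenfunctions and $\beta_{m,h}=u_{m,h}'(1)$. We choose them so that each eigenspace contains at most one $u_{m,h}$ with $\beta_{m,h}\ne0$. The \emph{visible} indices
\[
\I_n=\{m:\ \beta_{m,h}\ne0\}
\]
then have pairwise distinct frequencies. Throughout, $(J_n)$ is a fixed sequence of integers with $J_n\to\infty$ and $J_n=o(\sqrt n)$.

\begin{lemma}\label{lem:low}
For all $m\le N$ we have $0\le\lambda_m^{-1}-\lambda_{m,h}^{-1}\le Ch^2$. With a suitable choice of signs, uniformly for $m\le J_n$,
\[
\nu_{m,h}-\nu_m\to0,\qquad\|u_{m,h}-u_m\|\to0,\qquad\beta_{m,h}/\beta_m\to1 .
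\]
\end{lemma}

\begin{proof}
By \eqref{eq:std} and the Aubin--Nitsche argument, the continuous and discrete solution operators differ by $O(h^2)$ in the operator norm of $L^2$. The min-max principle gives the first assertion. In particular $\nu:=\nu_{m,h}=m\pi+O(m^3h^2)$ for $m\le J_n$.

Write $u=u_{m,h}$ and let $g\in H_0^1$ solve $-g''=\nu^2u$. Then $u$ is the Ritz projection of $g$, so $\|g'-u'\|\le Ch\nu^2$ and $\|g-u\|\le Ch^2\nu^2$. Since $g''+\nu^2g=\nu^2(g-u)$, variation of constants gives
\[
g(x)=-g'(1)\,\nu^{-1}\sin\big(\nu(1-x)\big)+O(h^2\nu^3).
\]
As $\|g\|\to1$ and $h^2\nu^3\to0$, a choice of sign gives $g'(1)/\beta_m\to1$ and $\|u-u_m\|\to0$. Finally, apply the inverse inequality on the last cell to the polynomial $(u\circ\phi)'-(g\circ\phi)'(1)$. This gives
\[
|u'(1)-g'(1)|\le Ch^{-1/2}\big(\|u'-g'\|+h\|g''\|\big)\le Ch^{1/2}\nu^2=o(\nu).\qedhere
\]
\end{proof}

\subsection{The Discrete Control Problem}

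For a multi-index $k$, let $u_k$ be the tensor product of the $u_{k_j}$, let $\lambda_k=\nu_k^2=\sum_j\lambda_{k_j}$, and let $k^{(j)}$ be $k$ without its $j$-th entry. The same notation is used with the subscript $h$. Put $\Q_J=\{1,\dots,J\}^d$. A datum can be written as $\varphi^0=\sum A_ku_k$, $\varphi^1=\sum\nu_kB_ku_k$ with $A,B\in\ell^2$.

The Galerkin approximation of the transposition formulation of \eqref{eq:wave} seeks $\varphi_h(t)\in\mathbb V_h^{\otimes d}$ such that
\begin{equation}\label{eq:disc}
\begin{cases}
\displaystyle\int_\Omega\big(\partial_t^2\varphi_h\,w+\nabla\varphi_h\cdot\nabla w\big)=-\int_\Gamma v\,\partial_{\mathbf n}w\qquad\forall w\in\mathbb V_h^{\otimes d},\\[2mm]
\displaystyle(\varphi_h,\partial_t\varphi_h)(0)=\sum_{k\in\Q_{J_n}}(A_k,\nu_{k,h}B_k)\,u_{k,h}.
\end{cases}
\end{equation}
A \emph{discrete control} is a function $v$ for which $\varphi_h(T)=\partial_t\varphi_h(T)=0$. If one exists, $v_n$ denotes the one of least norm. It depends linearly on the datum.

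Put $a=T/2$. The \emph{channels} of $v$ are the entire functions
\[
F_{j,l}(z)=\int_0^T\!\!\int_{\Gamma_j}v\,u_l\,e^{-iz(t-a)},\qquad1\le j\le d,\quad l\in(\mathbb N^*)^{d-1}.
\]
For $d=1$ there is a single channel, with $u_l=1$ and $\lambda_l=0$. By Duhamel's formula, $v$ is a control if and only if $\M v=D$, where
\begin{equation}\label{eq:mom}
(\M v)_k^\pm=\frac1{\nu_k}\sum_{j=1}^d\beta_{k_j}F_{j,k^{(j)}}(\pm\nu_k),\qquad D_k^\pm=(B_k\pm iA_k)e^{\pm ia\nu_k}.
\end{equation}
Likewise, $v$ is a discrete control if and only if $\M_hv=D_h$. Here $\M_h$ and $D_h$ are defined for $k\in\Q_N$ by the same formulas with $u_{l,h}$, $\beta_{m,h}$, $\nu_{k,h}$, except that $D_h=0$ outside $\Q_{J_n}$.

Lemma \ref{lem:low} lets us pass to the limit in each equation. Hence \emph{every weak limit point of discrete controls is a control}. For $d=1$ and large $n$, discrete controls exist for every $T>0$, because exponentials with distinct frequencies are linearly independent.

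Let $\mathcal V_b$ be the space of those $v$ that are supported in $|t-a|\le b$. We use the classical result \cite{Li,Gr} that
\begin{equation}\label{eq:lions}
\M\text{ is bounded from }L^2((0,T)\times\Gamma)\text{ to }\ell^2,\text{ and }\M(\mathcal V_b)=\ell^2\text{ if }\sqrt d<b\le a.
\end{equation}
For $0\le\tau<a-\sqrt d$, let $v^\tau$ be the control of least norm in $\mathcal V_{a-\tau}$. Thus $v^0$ is the HUM control.

\subsection{Preliminaries on Entire and Subharmonic Functions}

We write $z=x+iy$. The Paley--Wiener space $PW_b$ consists of the entire functions of exponential type at most $b$ that belong to $L^2(\R)$. These are the Fourier transforms of the functions in $L^2(-b,b)$. We use the following known facts.
\begin{enumerate}
\item[(F1)] \cite{Le} For $F\in PW_b$ and $y\ne0$,
\[
\log|F(z)|\le b|y|+\frac{|y|}\pi\int_\R\frac{\log|F(t)|}{|t-z|^2}\,dt .
\]
The function $F^*(z)=\max_{|\zeta-z|\le2}|F(\zeta)|$ satisfies $F^*(z)\le C\|F\|e^{b|y|}$ and $\|F^*\|_{L^2(\R)}\le C\|F\|$. If both $\pm b$ lie in the support of the inverse transform of $F$, then $\limsup|y|^{-1}\log|F(iy)|=b$ as $y\to+\infty$ and as $y\to-\infty$.
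\item[(F2)] \cite{In} Let $(\sigma_m)$ be real with mutual distances at least $g$, and let $b>\pi/g$. Then there are $\Theta_m\in PW_b$ with $\Theta_m(\sigma_{m'})=\delta_{mm'}$ and $\|\Theta_m\|\le C(b,g)$.
\item[(F3)] \cite[Theorem 4.1.9]{H1} Let $(w_n)$ be subharmonic on $\C$ and locally uniformly bounded above. Either $w_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $w$. Along such a subsequence, $\limsup_n\sup_K(w_n-f)\le\sup_K(w-f)$ for every compact $K$ and continuous $f$.
\item[(F4)] \cite[Theorem 4.4.2]{H2} If $\Phi$ is continuous and subharmonic on $\C$ and $\alpha\in C_c^\infty(\C)$, then $\bar\partial g=\alpha$ has a smooth solution with
\[
\int_\C|g|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int_\C|\alpha|^2e^{-\Phi}.
\]
\end{enumerate}
The \emph{potential} of a compactly supported measure $\mu$ on $\R$ is $V(z)=\int\log|z-s|\,d\mu(s)$. Since $\Delta V=2\pi\mu$ and $\Delta|y|$ is twice the Lebesgue measure $dx$ of the real axis,
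\begin{equation}\label{eq:key}
\Delta\big(a|y|-V\big)\ge0\iff\mu\le\frac T{2\pi}\,dx .
\end{equation}
This is how the average gap enters the proofs.

\subsection{The Average Gap and the IgA GLT-Symbol}

\begin{definition}[Average gap]\label{def:gap}
Let
\[
\mu_n=\frac1n\sum_{m\in\I_n}\big(\delta_{\nu_{m,h}/n}+\delta_{-\nu_{m,h}/n}\big).
\]
The average gap $\gamma$ of the scheme is the supremum of the numbers $g\ge0$ such that $g\limsup_n\mu_n(I)\le|I|$ for every bounded interval $I$.
\end{definition}

The measures $\mu_n$ have bounded masses and supports. Thus $\gamma T\ge2\pi$ holds if and only if every weak limit point $\mu$ of $(\mu_n)$ satisfies the inequality in \eqref{eq:key}. Counting all frequencies instead of the visible ones gives a lower bound for $\gamma$.

For the regular scheme, the eigenvalues $n^{-2}\lambda_{m,h}$ are asymptotically distributed as the values of the symbol
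\begin{equation}\label{eq:glt}
\omega_\phi^p(x,\theta)=e_p(\theta)/\phi'(x)^2,\qquad e_p=f_p/g_p,
\end{equation}
under the uniform probability on $[0,1]\times[0,\pi]$; see \cite[Section 10.7]{GS}. Here $f_p$ and $g_p$ are the stiffness and mass symbols of the cardinal $B$-spline. They are cosine polynomials of degree $p$, and the coefficient of $\cos p\theta$ is negative in $f_p$ and positive in $g_p$. By Poisson summation,
\begin{equation}\label{eq:poisson}
f_p=\big(2\sin\tfrac\theta2\big)^{2p+2}\,\Sigma_{2p},\qquad g_p=\big(2\sin\tfrac\theta2\big)^{2p+2}\,\Sigma_{2p+2},\qquad\Sigma_m(\theta)=\sum_{j\in\mathbb Z}(\theta+2\pi j)^{-m}.
\end{equation}
In particular $e_p(\theta)\sim\theta^2$ at $0$, and $e_p(\theta)>\theta^2$ on $(0,\pi]$. For $s\ge0$, define the polynomial $q_s$, of exact degree $p$, by $q_s(\cos\theta)=f_p(\theta)-sg_p(\theta)$.

\begin{lemma}\label{lem:roots}
For every $s\ge0$ the zeros of $q_s$ are real and simple. The largest one, $x_0(s)$, is at most $1$, and all the others are smaller than $-1$.
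\end{lemma}

\begin{proof}
We have $\Sigma_2(\pi+it)=\frac14\cosh^{-2}(t/2)$ and $\Sigma_{2m}=\Sigma_2^{(2m-2)}/(2m-1)!$. Hence
\[
q_s(-\cosh t)=\big(2\cosh\tfrac t2\big)^{2p+2}\,Y^{(2p-2)}(t),
\]
where $Y\not\equiv0$ is even, real analytic, and tends to $0$ at infinity with all its derivatives. By Rolle's theorem each differentiation adds at least one sign change. So $Y^{(2p-2)}$ changes sign at least $p-1$ times on $t>0$, and $q_s$ changes sign at least $p-1$ times on $(-\infty,-1)$. As its degree is $p$, all its zeros are real and simple. Finally $q_s(1)=-s$, so $x_0(s)=1$ only for $s=0$. Since $x_0(e_p(\pi))=-1$, continuity gives $x_0(s)<1$ for all $s>0$.
\end{proof}

By the lemma, $e_p$ has a nonzero derivative with respect to $\cos\theta$ on $[-1,1]$. Let $\vartheta:[0,s_*]\to[0,\pi]$ be the inverse of $\sqrt{e_p}$, and put $\vartheta=\pi$ on $[s_*,\infty)$. Then $\vartheta$ is analytic on $[0,s_*)$, $\vartheta'(0)=1$, and $\vartheta'(s)$ is comparable to $(s_*-s)^{-1/2}$ as $s\uparrow s_*$.

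By \eqref{eq:glt}, the number of frequencies below $ns$ is $n\Psi(s)/\pi+o(n)$, where $\Psi(s)=\int_0^1\vartheta(s\phi'(x))\,dx$. The limiting density of the numbers $\pm\nu_{m,h}/n$ is therefore
\begin{equation}\label{eq:rho}
\rho(s)=\frac1\pi\int_0^1\phi'(x)\,\vartheta'\big(|s|\phi'(x)\big)\,dx .
\end{equation}
It has compact support, it is continuous near $0$, and $\rho(0)=1/\pi$. It belongs to $L^{3/2}$ by Minkowski's inequality, so its potential is continuous. The monotone rearrangement $\xi_\phi^p$ of the symbol satisfies $\sqrt{\xi_\phi^p(x)}=\Psi^{-1}(\pi x)$ on $(0,1)$.

\section{Analysis of the Eigenvalue Distribution}\label{sec:dist}

\subsection{Visible Modes of the Regular Scheme}

For $p\ge2$ the matrices are not tridiagonal, and it is not obvious that an eigenfunction has a nonzero derivative at $x=1$.

\begin{theorem}[Average gap and symbol]\label{th:visible}
For the regular scheme, $|\I_n|=N-o(n)$. Consequently $\mu_n\to\rho\,dx$ weakly, and
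\[
\gamma=\frac1{\|\rho\|_\infty}=\inf_{0<x<x'<1}\frac{\sqrt{\xi_\phi^p(x')}-\sqrt{\xi_\phi^p(x)}}{x'-x}\in[0,\pi].
\]
\end{theorem}

\begin{proof}
Reflect the interval so that the controlled end is $x=0$, and keep the notation $\phi$. Let $K$ and $M$ be the stiffness and mass matrices in the $B$-spline basis. An invisible eigenfunction has a coefficient vector $c\ne0$ with $(K-\lambda M)c=0$ and $c_1=0$. For $p=1$ this is impossible, because $K-\lambda M$ is tridiagonal with negative off-diagonal entries. Let $p\ge2$.

\emph{Step 1: the half-line.} Let $b_0,b_1,\dots$ be the $B$-splines on the knots $0,\dots,0,1,2,\dots$, where $0$ is repeated $p+1$ times. For $s\ge0$ consider the system
\begin{equation}\label{eq:half}
\sum_{j\ge1}c_j\int_0^\infty(b_i'b_j'-s\,b_ib_j)=0,\qquad i\ge1 .
\end{equation}
The equations with $i\ge2p$ form a constant-coefficient recurrence for $(c_j)_{j\ge p}$, with characteristic equation $q_s((z+z^{-1})/2)=0$. By Lemma \ref{lem:roots}, its roots are $z_0^{\pm1},\dots,z_{p-1}^{\pm1}$ with
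\[
1\le|z_0|<|z_1|<\dots<|z_{p-1}| .
\]
The function $r(s)=|z_0z_1|^{1/2}$ is continuous, and no root has modulus $r(s)$.

We claim that, for $s$ outside a locally finite set $\mathcal E\subset[0,\infty)$, the system \eqref{eq:half} has no nonzero solution satisfying either of the conditions
\[
\text{(a)}\quad c_1=0\ \text{ and }\ c_j=O(r(s)^j),\qquad\qquad\text{(b)}\quad c_j=O(r(s)^{-j}).
\]
In case (a), $c_j=\tilde c_j+\sum_{m=1}^{p-1}\alpha_mz_m^{-j}$ for $j\ge p$, where $\tilde c_{j+1}+\tilde c_{j-1}=2x_0(s)\tilde c_j$. In case (b) the same holds with $\tilde c=0$. In both cases the remaining conditions form a finite linear system for $c_1,\dots,c_{p-1}$, the $\alpha_m$ and two initial values of $\tilde c$. Its matrix is real analytic in $s\in[0,\infty)$, because the zeros of $q_s$ are simple. It is therefore enough to prove injectivity at $s=0$.

For $s=0$ we have $x_0=1$, so $\tilde c_j=\alpha+\beta j$. Put $u=\sum c_jb_j$. The function $t\mapsto t$ is a spline that vanishes at $0$ and solves \eqref{eq:half}. Hence $u-\beta t$ is also a solution. It has bounded coefficients and an exponentially decaying derivative. Testing with the partial sums of its $B$-spline expansion gives $\int_0^\infty|u'-\beta|^2=0$, so $u=\beta t$. In case (a) we have $u'(0)=0$, and in case (b) we have $\beta=0$. Thus $u=0$, which proves the claim.

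\emph{Step 2: the interval.} Suppose that, along a subsequence, there are invisible eigenvectors $c$ with $\lambda/n^2\to\zeta$. Put $s(x)=\zeta\phi'(x)^2$. We show that $s(0)\in\mathcal E$ or $s(1)\in\mathcal E$.

Let $W_j=\prod_{i\le j}r(s(i/N))$. Choose $j_n$ maximizing $|c_j|/W_j$, and normalize $c_{j_n}=1$. After extraction, $j_n/N\to x$, and for each fixed $m$ such that $j_n+m$ remains an index,
\[
|c_{j_n+m}|\le W_{j_n+m}/W_{j_n}\longrightarrow r(s(x))^m .
\]
The rows of $n^{-1}\phi'(x)(K-\lambda M)$ at bounded distance from $j_n$ converge to the corresponding rows with constant parameter $s(x)$. A diagonal extraction gives a nonzero limit sequence, and we may assume that one of three cases occurs.
\begin{itemize}
\item If $j_n\to\infty$ and $N-j_n\to\infty$, the limit solves the recurrence on $\mathbb Z$ and is bounded by $r(s(x))^m$ for all $m\in\mathbb Z$. This is impossible, since no root has that modulus.
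\item If $j_n$ is constant, the limit solves \eqref{eq:half} for $s=s(0)$ and satisfies (a).
\item If $N-j_n$ is constant, the limit, read from the other end, solves \eqref{eq:half} for $s=s(1)$ and satisfies (b).
\end{itemize}
Hence the invisible values $\nu_{m,h}/n$, which are bounded, accumulate only at finitely many points. The limiting distribution $\rho\,dx$ has no atoms, so their number is $o(n)$. The formulas for $\gamma$ follow from $\rho=\Psi'/\pi$ on $(0,\infty)$.
\end{proof}

\subsection{Entire Functions Vanishing on the Spectrum}

In this subsection $Z_n\subset[-Cn,Cn]$ are arbitrary finite sets such that $\mu_n^Z=\frac1n\sum_{\sigma\in Z_n}\delta_{\sigma/n}$ converges weakly to a finite measure $\mu$. We assume that the potential $V$ of $\mu$ is continuous; it is then uniformly continuous on $\C$. No separation of the points is assumed. Put
\[
P_n(z)=\prod_{\sigma\in Z_n}(z-\sigma/n),\qquad V_n=\frac1n\log|P_n| .
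\]

\begin{lemma}\label{lem:pot}
We have $V_n\to V$ in $L^1_{\rm loc}$, and $V_n(z)\le V(z)+\varepsilon_n\log(2+|z|)$ on $\C$ with $\varepsilon_n\to0$. Given $\delta,\eta>0$, for large $n$ there is an open set $O_n\subset(\delta,2\delta)$ of measure at least $\delta/2$ such that $V_n(z)\ge V(z)-\eta$ whenever $|z|\in O_n$.
\end{lemma}

\begin{proof}
Define $V_n^t$ and $V^t$ with the kernel $\log\max(|z-s|,t)$. Locally uniformly, $V_n\le V_n^t\to V^t$ as $n\to\infty$, and $V^t\downarrow V$ as $t\downarrow0$ by Dini's theorem. Also $\|V_n^t-V_n\|_{L^1(\C)}\le Ct^2$. This proves the first two assertions on compact sets. For large $|z|$, write $\log|z-s|=\log|z|+\log|1-s/z|$ and use the weak convergence. Finally,
\[
V_n^t(z)-V_n(z)\le H_n(|z|),\qquad H_n(r)=\int\log^+\frac t{|r-|s||}\,d\mu_n^Z(s),\qquad\int_0^\infty H_n\le Ct .
\]
Fix $t$ small and take $O_n=\{r\in(\delta,2\delta):H_n(r)<\eta/2\}$.
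\end{proof}

Call a uniformly continuous function $U\ge0$ on $\C$ \emph{admissible} if $a|y|-V-U$ is subharmonic. By \eqref{eq:key}, $U=0$ is admissible exactly when $\mu\le\frac T{2\pi}dx$. Other choices are needed only in Section \ref{sec:fail}.

With $m_0=\mu(\R)+1$ and a large constant $C_0$, put
\[
w_*(z)=a|y|-m_0\log\big|x+i(|y|+m_0/a)\big|-C_0 .
\]
This function is Lipschitz and harmonic off $\R$, and $\partial_yw_*(x+i0)\ge0$. Thus it is subharmonic, and
\begin{equation}\label{eq:wstar}
w_*+V\le a|y|-\log(2+|z|).
\end{equation}

The next proposition adds all the high-frequency zeros to a given function, at an exponentially small cost.

\begin{proposition}\label{prop:glue}
Let $U$ be admissible and $\delta,\eta>0$. The following holds for all large $n$. Let $f$ be holomorphic on $|z|<2\delta n$ and vanish at the points $\sigma\in Z_n$ with $\delta n\le|\sigma|<2\delta n$. Suppose that
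\[
|f(nz)|\le A\,e^{n(a|y|-U(z)-8\eta)}\qquad\text{for }\delta\le|z|<2\delta .
\]
Then there is $F\in PW_a$ such that
\[
F=f\,\mathbf 1_{(-\delta n,\delta n)}\ \text{ on }Z_n,\qquad\|F-f\,\mathbf 1_{(-\delta n,\delta n)}\|_{L^2(\R)}\le Ae^{-4\eta n}.
\]
\end{proposition}

\begin{proof}
We may take $A=1$. Let $w=a|y|-V-U$ and $\Phi=(1-\epsilon)w+\epsilon w_*$, with $\epsilon\in(0,1)$ so small that $\Phi\ge w-\eta$ on $|z|\le2\delta$. The function $\Phi$ is subharmonic and uniformly continuous, and by \eqref{eq:wstar},
\begin{equation}\label{eq:Phi}
\Phi+V\le a|y|-\epsilon\log(2+|z|).
\end{equation}
Choose a smooth radial function $0\le\chi_n\le1$ that equals $1$ on $|z|\le\delta$ and is supported in $|z|<2\delta$. By Lemma \ref{lem:pot}, we can arrange that its gradient is bounded by $4/\delta$ and supported in $\{|z|\in O_n\}$. Then $\alpha(z)=f(nz)\,\bar\partial\chi_n(z)/P_n(z)$ is smooth and compactly supported, and
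\[
|\alpha|\le Ce^{n(w-7\eta)}\le Ce^{n(\Phi-6\eta)}.
\]
By (F4) with the weight $2n\Phi$, there is $g$ with $\bar\partial g=\alpha$ and
\[
\int_\C|g|^2e^{-2n\Phi}(1+|z|^2)^{-2}\le Ce^{-12\eta n}.
\]
Fix a radius such that $\Phi$ oscillates by at most $\eta$ on the disc $\mathbb D_z$ of that radius around any point $z$. The Cauchy--Pompeiu formula gives
\[
|g(z)|\le C\Big(\|g\|_{L^2(\mathbb D_z)}+\sup_{\mathbb D_z}|\alpha|\Big)\le C(1+|z|)^2e^{n(\Phi(z)-5\eta)}.
\]
Together with \eqref{eq:Phi} and Lemma \ref{lem:pot}, this yields, for large $n$,
\[
|P_n(z)g(z)|\le C(1+|z|)^{-1}e^{n(a|y|-5\eta)}\qquad\text{on }\C .
\]
Define $F(nz)=\chi_n(z)f(nz)-P_n(z)g(z)$. Then $\bar\partial F=0$, and the last estimate shows that $F\in PW_a$. The values on $Z_n$ are as stated, because $P_n$ vanishes on $Z_n/n$. Since $|f|\le e^{-8\eta n}$ at real points with $\delta n\le|x|<2\delta n$, the $L^2$ error is at most $C\sqrt n\,e^{-5\eta n}$.
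\end{proof}

\section{Average Gap Condition}\label{sec:gap}

\subsection{Sufficient Condition}

\begin{theorem}\label{th:suff}
Consider any scheme and any $d\ge1$. Assume $T>2\sqrt d$ and $\gamma T\ge2\pi$. Then, for all large $n$, the minimal control $v_n$ of the system \eqref{eq:disc} exists for every datum and satisfies $\|v_n\|\le C\|(\varphi^0,\varphi^1)\|_{L^2\times H^{-1}}$. Moreover, $v_n$ converges strongly in $L^2((0,T)\times\Gamma)$ to the HUM control.
\end{theorem}

We first reduce to continuous controls with finitely many channels. We then move the zeros of each channel from the continuous frequencies to the discrete ones.

Let $\mathcal V_{b,J}\subset\mathcal V_b$ consist of the functions whose channels vanish unless $l\in\{1,\dots,J\}^{d-1}$, and let $\Pi_J:\mathcal V_b\to\mathcal V_{b,J}$ be the orthogonal projection. Let $\mathcal L_J$ be the set of multi-indices with at most one entry larger than $J$. For $v\in\mathcal V_{b,J}$, the sequence $\M v$ is supported in $\mathcal L_J$. If $k_j>J$, only the face $\Gamma_j$ contributes to $(\M v)_k^\pm$.

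\begin{lemma}\label{lem:channels}
Let $\sqrt d<b\le a$. For all large $J$ and every $D\in\ell^2$ supported in $\mathcal L_J$, there is $v\in\mathcal V_{b,J}$ with $\M v=D$ and $\|v\|\le C\|D\|$, where $C$ does not depend on $J$.
\end{lemma}

\begin{proof}
For $d=1$ this is \eqref{eq:lions}. Let $d\ge2$. By \eqref{eq:lions} there is $v'\in\mathcal V_b$ with $\M v'=D$ and $\|v'\|\le C\|D\|$. The projection $\Pi_J$ does not change the moments in $\Q_J$. Hence $E=D-\M\Pi_Jv'$ is supported in $\mathcal L_J\setminus\Q_J$, and $\|E\|\le C\|D\|$.

Choose $\theta\in(0,1)$ and $b'$ with $\sqrt d/\theta<b'<b$. Fix a channel $(j,l)$ with $l\in\{1,\dots,J\}^{d-1}$, and put $\sigma_m=\operatorname{sgn}(m)\,\pi\sqrt{m^2+|l|^2}$ for $m\ne0$. Since $|l|^2\le(d-1)J^2$, the points $\sigma_m$ with $|m|\ge\theta J$ have mutual distances at least $\pi\theta/\sqrt d$. Apply (F2) to them with the type $b'$, and multiply the $m$-th function by a squared cardinal sine of type $b-b'$ centered at $\sigma_m$. We obtain $\Theta_m\in PW_b$ with
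\[
\Theta_m(\sigma_{m'})=\delta_{mm'}\quad(|m|,|m'|\ge\theta J),\qquad|\Theta_m(x)|\le C(1+|x-\sigma_m|)^{-2}.
\]
For $|m|>J$, let $E_m$ be the entry of $E$ with $k_j=|m|$, $k^{(j)}=l$ and the sign of $m$. Define $v''\in\mathcal V_{b,J}$ by the channels
\[
F_{j,l}=\sum_{|m|>J}\frac{|\sigma_m|}{\beta_{|m|}}\,E_m\Theta_m .
\]
The quotients in this sum are bounded by $\sqrt d$. By the Cauchy--Schwarz inequality and the decay of $\Theta_m$, we get $\|v''\|\le C\|E\|$. By construction $\M v''=E$ outside $\Q_J$.

Inside $\Q_J$, only the values $F_{j,l}(\sigma_{m'})$ with $|m'|<\theta J$ can be nonzero. For such $m'$ and for $|m|>J$,
\[
|\sigma_m-\sigma_{m'}|\ge\frac{\pi}{2\sqrt d}\big(|m|-|m'|\big),\qquad|m|-|m'|\ge(1-\theta)J .
\]
Schur's test and the bound $|\beta_{k_j}|\le\sqrt2\,\nu_k$ show that $\M v''$ has norm at most $C\|E\|/J$ on $\Q_J$. Thus $\Pi_Jv'+v''$ solves the problem up to an error that is supported in $\mathcal L_J$ and has norm at most $C\|D\|/J$. For large $J$, successive approximation removes this error.
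\end{proof}

For the next two statements we make the following assumption.
\begin{enumerate}
\item[(H)] The measures $\mu_n$ converge weakly to a measure with continuous potential. There are an admissible function $U$ and a number $0\le\tau<a-\sqrt d$ such that $U(z)\le(\tau+o(1))|y|$ as $z\to0$.
\end{enumerate}

\begin{lemma}\label{lem:transfer}
Assume {\rm(H)} and let $0<b<a-\tau$. For large $n$, the following holds for all $1\le J\le J_n$ and all $l\in\{1,\dots,J\}^{d-1}$. Put $\sigma_m=(\lambda_m+\lambda_l)^{1/2}$ and $\sigma_{m,h}=(\lambda_{m,h}+\lambda_{l,h})^{1/2}$. If $G\in PW_b$ vanishes at $\pm\sigma_m$ for all $m>J$, there is $F_n\in PW_a$ such that:
\begin{enumerate}
\item[(i)] $F_n(\pm\sigma_{m,h})=0$ for all $m\in\I_n$ with $m>J$;
\item[(ii)] $F_n(\pm\sigma_{m,h})=(1+o(1))\,G(\pm\sigma_{m,h})$ for $m\le J$, uniformly in $m,l,J,G$;
\item[(iii)] $\|F_n\|\le C\|G\|$, and $F_n\to G$ in $L^2(\R)$ when $J,l,G$ are fixed.
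\end{enumerate}
\end{lemma}

\begin{proof}
It is enough to treat an arbitrary sequence of choices of $(J,l)$, with constants independent of that sequence. We have $0\le\sigma_{m,h}-\nu_{m,h}\le CJ_n$. So the sets $Z_n=\{\pm\sigma_{m,h}:m\in\I_n\}$ have the same limiting distribution as $\mu_n$.

Let $\delta\in(0,1/2)$ be small, put $L=\lceil\delta n\rceil$, and define
\[
r_m(z)=\frac{1-z^2/\sigma_{m,h}^2}{1-z^2/\sigma_m^2},\qquad R=\prod_{J<m\le L}r_m,\qquad f(z)=G(z)R(z)e^{-z^2/n}.
\]
The function $f$ is entire and vanishes at $\pm\sigma_{m,h}$ for $J<m\le L$. For $m>L$ we have $\sigma_{m,h}\ge m\pi>2\delta n$.

Summing the inequalities $0\le\lambda_{m,h}-\lambda_m\le Ch^2\lambda_m\lambda_{m,h}$ over the coordinates gives $|\sigma_m^{-2}-\sigma_{m,h}^{-2}|\le Ch^2$. Hence, for $\re z\ge0$,
\begin{equation}\label{eq:rm}
|r_m(z)-1|\le C\frac{|z|^2}{n^2}\,\frac{\sigma_m^2}{|\sigma_m^2-z^2|}\le C\frac{|z|^2}{n^2}+C\frac{|z|^3}{n^2|\sigma_m-z|}.
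\end{equation}
The points $\sigma_m$ with $m\ge J$ are at least $\pi/\sqrt d$ apart. Suppose that $z$ is at distance at least $1/\sqrt d$ from all the points $\pm\sigma_m$, $m>J$. Then $\sum_{J<m\le L}|\sigma_m-z|^{-2/3}\le CL^{1/3}$. Using $\log(1+s+t)\le s+2t^{2/3}$ and the evenness of $R$, we get
\[
\log|R(z)|\le C\big(Ln^{-2}+L^{1/3}n^{-4/3}\big)|z|^2\le C\delta^{1/3}\frac{|z|^2}n\le\frac{|z|^2}{2n}
\]
if $\delta$ is small. On the excluded discs we apply the maximum principle to $f$. This gives
\begin{equation}\label{eq:f}
|f(z)|\le C\,G^*(z)\exp\Big(\frac{2y^2-|z|^2/2}n\Big)\qquad\text{for all }|z|\le2\delta n .
\end{equation}
Since $b<a-\tau$, we may also choose $\delta$ so that $(b+4\delta)|y|+U(z)\le a|y|$ on $|z|\le2\delta$. By (F1) and \eqref{eq:f}, Proposition \ref{prop:glue} then applies with $8\eta=\delta^2/2$ and $A=C\|G\|$. The resulting function $F_n$ satisfies (i), and $\|F_n\|\le C\|G\|$ by \eqref{eq:f}.

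Let $m\le J$. By Lemma \ref{lem:low}, the point $x=\sigma_{m,h}$ belongs to $Z_n$ and $x\le\sigma_J+o(1)=o(\sqrt n)$. So \eqref{eq:rm} gives
\[
\sum_{J<m'\le L}|r_{m'}(x)-1|\le C\Big(\frac{x^2}n+\frac{x^3\log n}{n^2}\Big)\longrightarrow0,
\]
which proves (ii). If $J,l,G$ are fixed, the same estimate shows that $f\to G$ almost everywhere on $\R$. Dominated convergence, with the majorant $CG^*$, completes the proof of (iii).
\end{proof}

\begin{proposition}\label{prop:upper}
Assume {\rm(H)}. For large $n$, the control $v_n$ exists for every datum, and $\|v_n\|\le C\|D\|$. Moreover, $\limsup_n\|v_n\|\le\|v^\tau\|$.
\end{proposition}

\begin{proof}
\emph{Step 1: transfer of a control.} Let $\sqrt d<b<a-\tau$ and $J\le J_n$. Let $v\in\mathcal V_{b,J}$ be such that $\M v$ is supported in $\Q_J$. Each channel $G_{j,l}$ of $v$ then satisfies the hypothesis of Lemma \ref{lem:transfer}. Define $\mathcal T_nv$ by replacing $G_{j,l}$ with the function given by the lemma, and $u_l$ with $u_{l,h}$.

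By (iii), $\|\mathcal T_nv\|\le C\|v\|$, and $\|\mathcal T_nv\|\to\|v\|$ if $v$ and $J$ are fixed. By (i), and because $\beta_{m,h}=0$ for $m\notin\I_n$, the sequence $\M_h\mathcal T_nv$ vanishes outside $\Q_J$. For $k\in\Q_J$, (ii) and Lemma \ref{lem:low} give, uniformly,
\[
(\M_h\mathcal T_nv)_k^\pm=\sum_{j=1}^d(1+o(1))\frac{\beta_{k_j}}{\nu_k}\sum_{m\ge0}\frac{(\pm(\nu_{k,h}-\nu_k))^m}{m!}\,G^{(m)}_{j,k^{(j)}}(\pm\nu_k),
\]
where $\max_k|\nu_{k,h}-\nu_k|\to0$. The derivatives $G_{j,l}^{(m)}$ are the channels of $(-i(t-a))^mv\,\mathbf 1_{\Gamma_j}$, whose norm is at most $a^m\|v\|$. Since $\M$ is bounded,
\begin{equation}\label{eq:close}
\|\M_h\mathcal T_nv-\M v\|\le o(1)\,\|v\| .
\end{equation}

\emph{Step 2: the uniform bound.} Take $J=J_n$. Lemma \ref{lem:channels}, \eqref{eq:close} and successive approximation show the following for large $n$: every sequence $E$ supported in $\Q_{J_n}$ equals $\M_hv$ for some $v$ with $\|v\|\le C\|E\|$. The choice $E=D_h$ proves the first assertion.

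\emph{Step 3: the sharp bound.} By Step 2 and density, we may assume that $D$ has finite support. Fix $b_0\in(\sqrt d,a-\tau)$ and $\epsilon>0$. As $b\uparrow a-\tau$ and $J\to\infty$, the function $v'=\Pi_J(v^\tau\mathbf 1_{|t-a|\le b})$ tends to $v^\tau$. So $D-\M v'$ tends to $0$, and it is supported in $\mathcal L_J$. Correct this error by Lemma \ref{lem:channels} with the parameter $b_0$. We obtain fixed $b$, $J$ and $v\in\mathcal V_{b,J}$ such that
\[
\M v=D,\qquad\|v\|\le\|v^\tau\|+\epsilon,
\]
and $D$ is supported in $\Q_J$. By \eqref{eq:close}, $D_h-\M_h\mathcal T_nv$ tends to $0$, and it is supported in $\Q_J$. By Step 2, a correction of norm $o(1)$ turns $\mathcal T_nv$ into a discrete control. Therefore $\limsup\|v_n\|\le\|v^\tau\|+\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:suff}]
Every subsequence has a further subsequence along which $\mu_n$ converges to some $\mu$, and it is enough to argue along the latter. Since $\gamma T\ge2\pi$, we have $\mu\le\frac T{2\pi}dx$. Hence $V$ is continuous and, by \eqref{eq:key}, (H) holds with $U=0$ and $\tau=0$. Proposition \ref{prop:upper} gives existence, the uniform bound, and $\limsup\|v_n\|\le\|v^0\|$. Every weak limit point of $(v_n)$ is thus a control of norm at most $\|v^0\|$, so it equals $v^0$. Weak convergence and convergence of the norms imply strong convergence.
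\end{proof}

\subsection{Necessary Condition}

\begin{theorem}[Convergence and average gap]\label{th:iff}
Let $d=1$ and $T>2$. For any scheme, the following statements about the system \eqref{eq:disc} are equivalent.
\begin{enumerate}
\item[1.] $\gamma T\ge2\pi$.
\item[2.] For every datum in $L^2\times H^{-1}$, the controls $v_n$ converge strongly to the HUM control.
\item[3.] For at least one nonzero datum with finitely many Fourier modes, some sequence of discrete controls converges weakly to the HUM control as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{th:suff}, it remains to prove that 3 implies 1.

The HUM control $v^0$ lies in the closed span of the functions $e^{\pm im\pi t}$. So it is the restriction of a $2$-periodic function $g$. Let $\ell(t)\ge1$ be the number of points of $t+2\mathbb Z$ in $(0,T)$. The moment equations show that $\ell g$ is a nonzero trigonometric polynomial. Therefore the support of $v^0$ is all of $[0,T]$.

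Let $F_n$ and $F$ be the channels of the discrete controls and of $v^0$. Then $F_n\to F$ pointwise on $\C$. After multiplying the datum by a constant, we may assume $|F_n(z)|\le e^{a|y|}$. The function
\[
H_n(z)=a|y|-\frac1n\log|F_n(nz)|
\]
is nonnegative, and superharmonic in each half-plane. Consider the upper half-disc of radius $R$ and a point $it$ with $0<t\le R/2$. By reflection of the Poisson kernel, the harmonic measure of the arc seen from $it$ is at least $c\,(t/R)\sin\theta\,d\theta$, with an absolute constant $c>0$. Taking $t=y/n$, we obtain
\[
\frac cR\int_0^\pi H_n(Re^{i\theta})\sin\theta\,d\theta\le a-\frac{\log|F_n(iy)|}y\qquad(y>0,\ R\ge2y/n).
\]
Let $n\to\infty$, and then let $y\to\infty$ along a sequence given by (F1). The right-hand side tends to $0$. Hence $H_n\to0$ in $L^1_{\rm loc}$ of the open upper half-plane, and likewise of the lower one.

By (F3), $\frac1n\log|F_n(nz)|\to a|y|$ in $L^1_{\rm loc}(\C)$. Taking Laplacians, we see that $\frac1n\sum_{F_n(\zeta)=0}\delta_{\zeta/n}$, with multiplicities, converges vaguely to $\frac T{2\pi}dx$. But $F_n(\pm\nu_{m,h})=0$ for all $m\in\I_n$ with $m>J_n$, and $J_n=o(n)$. So every weak limit point of $(\mu_n)$ is at most $\frac T{2\pi}dx$.
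\end{proof}

\subsection{The Limit when the Condition Fails}\label{sec:fail}

In this subsection $d=1$, the scheme is regular, and $V$ is the potential of the density \eqref{eq:rho}. For $T>0$, put $\psi_T=\frac T2|y|-V$, and let $w_T$ be the supremum of all subharmonic minorants of $\psi_T$ on $\C$. Define
\[
U_T=\psi_T-w_T,\qquad\tau(T)=\frac1\pi\int_\R\frac{U_T(x)}{x^2}\,dx,\qquad T_c=\inf\{T>0:U_T(0)=0\}.
\]
These objects depend only on the GLT symbol.

The function $w_*$ is a minorant, by \eqref{eq:wstar}. Translating minorants shows that $w_T$ inherits the modulus of continuity of $\psi_T$. So $w_T$ is subharmonic and $U_T$ is admissible. By Poisson modification, $w_T$ is harmonic off $\R$. Since $0\le U_T\le\psi_T-w_*=O(\log(2+|z|))$, the function $U_T$ is the Poisson integral of its boundary values in each half-plane. By \eqref{eq:key}, it follows that
\begin{equation}\label{eq:tau0}
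\tau(T)=0\iff U_T\equiv0\iff\gamma T\ge2\pi .
\end{equation}
For $S<T$, the function $w_S+\frac{T-S}2|y|$ is a minorant of $\psi_T$, so $U_T\le U_S$.

\begin{lemma}\label{lem:obst}
We have $T_c<\infty$. If $T>T_c$, then $U_T(z)=(\tau(T)+o(1))|y|$ as $z\to0$, and $T-2\tau(T)>2$.
\end{lemma}

\begin{proof}
We use a comparison principle. Let $q\ge0$ be continuous on $|z|\le\delta$, with $\psi_T-q$ subharmonic inside the disc and $q>U_T$ on its boundary. Then $U_T\le q$ in the disc. Indeed, replacing $w_T$ there by $\max(w_T,\psi_T-q)$ gives a subharmonic minorant of $\psi_T$.

Choose $\delta$ such that $\rho$ is continuous and $\pi\rho\le2$ on $[-2\delta,2\delta]$, and choose $B$ with $B\delta^2>\max_{|z|=\delta}U_2$. If $a\ge2+2B\delta$, the function $q=B\re z^2+(a-2)|y|$ satisfies $q\ge B|z|^2$ on the disc, and the principle applies. Hence $U_T(0)=0$, and $T_c<\infty$.

Now let $T>T_c$. Take $S<T$ with $U_S(0)=0$, put $\epsilon=(T-S)/4$, and decrease $\delta$ so that $2\delta\le\epsilon$. For real $s$ and $|z|\le\delta$, let
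\[
q(z)=U_S(z-s)+\epsilon|y|+\re(z-s)^2\ \ge\ U_S(z-s)+|z-s|^2 .
\]
Then
\[
\psi_T-q=w_S(z-s)+\big[V(z-s)-V(z)+\epsilon|y|\big]-\re(z-s)^2 .
\]
For small $|s|$, the bracket is subharmonic in the disc by the continuity of $\rho$, and $q>U_S\ge U_T$ on the circle. Thus $U_T(s)\le q(s)=0$.

So $U_T$ vanishes on a real neighborhood of $0$, and the Poisson formula gives the stated expansion. Near $0$, the measure $\Delta w_T$ has the continuous density $2(a-\pi\rho(x)-\partial_yU_T(x+i0))$ on the real axis. It is nonnegative at $x=0$, so $\tau(T)\le T/2-1$. Applying this to a time $T'\in(T_c,T)$ gives $\tau(T)\le\tau(T')<T/2-1$.
\end{proof}

\begin{theorem}\label{th:fail}
Let $d=1$ and consider the system \eqref{eq:disc} for the regular scheme. Then $2\le T_c<\infty$, and $T_c=2$ if and only if $\gamma=\pi$.
\begin{enumerate}
\item[1.] If $T>T_c$, then for every datum $v_n$ converges strongly to $v^{\tau(T)}$, the control of least norm among those supported in $[\tau(T),T-\tau(T)]$.
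\item[2.] If $T<T_c$, then $\liminf_n\frac1n\log\|v_n\|\ge U_T(0)>0$ for every nonzero datum.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:obst} gives $2\le T_c<\infty$. If $\gamma=\pi$, then $U_2\equiv0$ and $T_c=2$. If $T_c=2$, then $\tau(T)\le S/2-1$ for all $2<S<T$. So $\tau=0$ on $(2,\infty)$, and $\gamma=\pi$ by \eqref{eq:tau0}.

Let $Z_n=\{\pm\nu_{m,h}:m\in\I_n,\ m>J_n\}$. By Theorem \ref{th:visible}, these sets have the limiting distribution $\rho\,dx$. Suppose that $F_n\in PW_a\setminus\{0\}$ vanishes on $Z_n$ and that $|F_n|\le1$ on $\R$. We claim that
\begin{equation}\label{eq:hartogs}
\tfrac1n\log|F_n(nx)|\le-U_T(x)+o(1)\qquad\text{locally uniformly in }x\in\R .
\end{equation}
The functions $w_n(z)=\frac1n\log|F_n(nz)/P_n(z)|$ are subharmonic and at most $a|y|-V_n$. By Lemma \ref{lem:pot} and the sub-mean value inequality, they are locally uniformly bounded above. Each of their subharmonic limit points in $L^1_{\rm loc}$ is a minorant of $\psi_T$, hence of $w_T$. By (F3), $w_n\le w_T+o(1)$ locally uniformly. Adding $V_n\le V+o(1)$ proves \eqref{eq:hartogs}.

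Let $T>T_c$. By Lemma \ref{lem:obst}, (H) holds with $U=U_T$ and $\tau=\tau(T)$. So $\limsup\|v_n\|\le\|v^\tau\|$ by Proposition \ref{prop:upper}. We may assume that the datum is nonzero, and scale it so that the channel $F_n$ of $v_n$ is bounded by $1$ on $\R$. For a compact set $K\subset\R\setminus\{0\}$ and a fixed nonreal $z$, (F1) and \eqref{eq:hartogs} give
\[
\log|F_n(z)|\le a|y|+\frac{|y|}\pi\int_K\frac{-U_T(s)+o(1)}{|s-z/n|^2}\,ds .
\]
Let $n\to\infty$, and let $K$ exhaust $\R\setminus\{0\}$. The channel $F$ of any weak limit point of $(v_n)$ satisfies $|F(z)|\le e^{(a-\tau)|y|}$. By the Paley--Wiener theorem, this limit point belongs to $\mathcal V_{a-\tau}$. It is a control of norm at most $\|v^\tau\|$, so it equals $v^\tau$, and the convergence is strong.

Finally, let $T<T_c$. For a nonzero datum there are a fixed $m$ and a sign such that $F_n(\pm\nu_{m,h})$ has a nonzero limit. Applying \eqref{eq:hartogs} to $F_n/(\sqrt T\|v_n\|)$ at $x=\pm\nu_{m,h}/n$ proves assertion 2.
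\end{proof}

\section{Examples}\label{sec:ex}

All examples concern the regular scheme of an arbitrary degree $p$, with the truncated data of \eqref{eq:disc}.

\subsection{Uniform, Convex and Concave Meshes}

If $\phi(x)=x$, then $\rho(s)=\vartheta'(|s|)/\pi$ is unbounded, so $\gamma=0$. Let $d=1$. By Theorem \ref{th:iff}, there is no $T>2$ for which the discrete controls converge to the HUM control, even if the datum is a single Fourier mode. By Theorem \ref{th:fail}, $T_c>2$.

Suppose now that $\phi\in C^2$ and that $\phi''$ does not vanish. This is the class $\mathbf C_{[0,1]}$ of \cite{LER1}. A change of variables in \eqref{eq:rho} gives
\[
\rho(s)\le\frac{\max\phi'}{|s|\min|\phi''|}.
\]
Since $\rho$ is bounded near $0$, we have $\gamma>0$, as shown in \cite{BS}. Hence for every such $\phi$, every $p$ and every $d$, the controls converge when $T>2\sqrt d$ and $T\ge2\pi\|\rho\|_\infty$. This covers the maps $\log(1+x)/\log2$ and $(e^x-1)/(e-1)$, for which \cite{LER1} reports the loss of the uniform gap when $p\ge3$.

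\subsection{Optimal Time without a Uniform Gap}

For $\kappa\ne0$, let $\phi_\kappa(x)=(e^{\kappa x}-1)/(e^\kappa-1)$, which belongs to $\mathbf C_{[0,1]}$. Define its symmetric version $\tilde\phi_\kappa\in C^{1,1}$ by
\[
\tilde\phi_\kappa(x)=\tfrac12\phi_\kappa(2x)\quad(0\le x\le\tfrac12),\qquad\tilde\phi_\kappa(1-x)=1-\tilde\phi_\kappa(x).
\]

\begin{theorem}\label{th:ex}
For every $p\ge1$ there is $\kappa_p>0$ such that the following holds for $\kappa\ge\kappa_p$.
\begin{enumerate}
\item[1.] The maps $\phi_\kappa$, $\phi_{-\kappa}$ and $\tilde\phi_\kappa$ give $\gamma=\pi$. Hence the controls $v_n$ of \eqref{eq:disc} converge strongly to the HUM control for every datum, every $d$ and every $T>2\sqrt d$.
\item[2.] For $\tilde\phi_\kappa$, we have $\nu_{N,h}-\nu_{N-1,h}=O(n^{-m})$ for every $m$. For $d=1$ and every $T>0$, the best constant in the observability inequality
\[
\|\partial_x\varphi_h(0)\|^2+\|\partial_t\varphi_h(0)\|^2\le C_n\int_0^T|\partial_x\varphi_h(t,1)|^2\,dt,
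\]
over all uncontrolled discrete solutions, grows faster than any power of $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The derivatives of the three maps are equidistributed, so the maps have the same density $\rho$. Take $\phi=\phi_\kappa$ and put $\varpi(s)=s-\vartheta(s)$. Since $\phi''=\kappa\phi'$ and $\phi'(1)-\phi'(0)=\kappa$, formula \eqref{eq:rho} becomes
\[
\pi\rho(s)=1-\frac{\varpi(e^\kappa s\phi'(0))-\varpi(s\phi'(0))}{\kappa s},\qquad s>0 .
\]
It is therefore enough to show that $\varpi(e^\kappa s)\ge\varpi(s)$ for all $s>0$.

The function $\varpi$ is continuous, tends to infinity, and is positive on $(0,\infty)$ because $e_p(\theta)>\theta^2$. It is analytic at $0$ and vanishes there, so it increases on some interval $[0,s_1]$. Choose $s_0\in(0,s_1]$ with $\varpi(s_0)\le\min_{s\ge s_1}\varpi(s)$. For $s\le s_0$ the inequality holds for every $\kappa>0$. For $s\ge s_0$ and $e^\kappa\ge1+\pi/s_0$, we have $\varpi(e^\kappa s)\ge e^\kappa s-\pi\ge s\ge\varpi(s)$.

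2. Take $\phi=\tilde\phi_\kappa$, and write $O(n^{-\infty})$ for a quantity that is $O(n^{-m})$ for every $m$. Let $c$ be the coefficient vector of an eigenfunction for $\lambda_{N,h}$, with $\|c\|=1$. By symmetry, we can take it even or odd under reflection. The banded matrix $A=n^{-1}(\lambda_{N,h}M-K)$ has bounded entries, and $Ac=0$.

The Rayleigh quotient of the first basis function gives $\lambda_{N,h}\ge c_pn^2\phi'(0)^{-2}$ for large $n$. On $[\frac18,\frac78]$ we have $\phi'\ge e^{\kappa/4}\phi'(0)$. So splines supported there have Rayleigh quotient at most $C_pe^{-\kappa/2}n^2\phi'(0)^{-2}$. The positive constants $c_p$ and $C_p$ depend only on $p$. For large $\kappa$, the $L^2$-stability of the $B$-spline basis shows that $A$ is uniformly positive definite on the coefficient vectors of these splines.

Let $\chi,\tilde\chi\in C_c^\infty(\frac18,\frac78)$ with $\tilde\chi=1$ near the support of $\chi$. Let $X$ and $\tilde X$ be the diagonal matrices with entries $\chi(j/N)$ and $\tilde\chi(j/N)$. Then
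\[
\|Xc\|\le C\|AXc\|=C\|(AX-XA)c\|\le Cn^{-1}\|\tilde Xc\| .
\]
By iteration, $c_j=O(n^{-\infty})$ uniformly for $\frac14\le j/N\le\frac34$.

Let $c^-$ and $c^+$ be the restrictions of $c$ to the first and last thirds of the indices. Their norms tend to $1/\sqrt2$, the associated splines have disjoint supports, and $Ac^\pm=O(n^{-\infty})$. The min-max principle gives $\lambda_{N,h}-\lambda_{N-1,h}=O(n^{-\infty})$. By Duhamel's formula, the uncontrolled solution with data $(c^-,0)$ differs on $[0,T]$ by $O(n^{-\infty})$ from $\cos(\nu_{N,h}t)\,c^-$, which vanishes near $x=1$. So its observation is $O(n^{-\infty})$, while its energy is of order $n$.
\end{proof}

\section{Conclusions and further comments}\label{sec:concl}

For truncated data on the interval, the convergence of exact discrete controls to the HUM control is decided by the distribution of the visible eigenvalues. The Ingham-type relation between gap and time survives, with the average gap in place of the uniform one. For the regular IgA scheme it can be checked on the GLT symbol, and outliers or nearly coinciding eigenvalues have no influence on it. The same condition gives convergence on the cube, down to the geometric control time when $\gamma=\pi$.

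Some restriction on the discrete data cannot be avoided. By duality, a uniform bound for all discrete data is equivalent to uniform observability, which fails in Theorem \ref{th:ex}. The controls may therefore be very sensitive to high-frequency perturbations of the discrete datum, and our results say nothing about the conditioning of their computation.

We do not claim that the range $J_n=o(\sqrt n)$ is optimal; for finite differences, bounded controls exist in a larger range \cite{LR}. The necessity of the average gap condition is proved only for $d=1$, and the identification of $\gamma$ through the symbol only for the regular scheme. The case $T=T_c$ of Theorem \ref{th:fail}, rates of convergence, and control regions other than full faces are not treated here.

\end{document}
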